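# Optimal-order continuity bounds for channel capacities and entanglement measures under energy constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Datta, Jabbour and Shirokov found the exact modulus of continuity $\kappa_E(\varepsilon)$ of the von Neumann entropy on states of mean energy at most $E$, for every Hamiltonian with ground energy zero that satisfies the Gibbs hypothesis. We show that, for all such Hamiltonians, this function also governs capacities and entanglement. On the set of all channels with the energy-constrained diamond norm, the classical, entanglement-assisted, quantum and private capacities (defined by their entropic formulas) have modulus of continuity $\kappa_E(\varepsilon)$, up to universal constant factors. Nothing is assumed about the channel outputs. The main tool is a semicontinuity bound for the conditional mutual information of non-commuting states, only one of which is constrained. It is optimal up to an additive term that depends on $\varepsilon$ alone. When $E$ is at least the fourth lowest eigenvalue, we also show that the entanglement of formation, the entanglement cost and the squashed entanglement have modulus of continuity $\max_{\varepsilon\le t\le1}\sqrt{\varepsilon/t}\,\kappa_E(t)$, again up to universal factors.

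## 1. Introduction

Continuity bounds tell us how far an information quantity can move when a state or a channel is known only approximately. For the entropy in finite dimensions, the basic results are those of Fannes [1] and Audenaert [2]. In infinite dimensions a constraint is needed, and Winter [3] obtained bounds for states of bounded mean energy. Building on [4], Becker, Datta, Jabbour and Shirokov [5] found the optimal bound $\kappa_E(\varepsilon)$ for every Hamiltonian satisfying the Gibbs hypothesis. Theirs is a *semicontinuity* bound: only one of the two states has to be constrained.

Such estimates are wanted largely in order to control capacities and entanglement measures. For these quantities the known bounds are much less precise.

Leung and Smith [6] bounded differences of capacities in terms of the output dimension. Shirokov [7] and Winter [8] gave versions for the energy-constrained diamond norm, assuming that the channels also have bounded output energy. Bounds that involve only the input energy were found by Shirokov [9, 10]. They lose at least a square root of the distance between the channels, and for the regularized capacities they use a growth condition stronger than the Gibbs hypothesis.

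For the entanglement of formation, the best general bound known to us is of order $\kappa_E(\sqrt\varepsilon)$ [11]. Bounds for other measures are reviewed in [12].

The Alicki–Fannes–Winter method [13, 3] meets an obstacle here, because the energy of the positive part $(\rho-\sigma)_+$ is not controlled by that of $\rho$. For commuting states one has $(\rho-\sigma)_+\le\rho$, and Shirokov [11] used this to prove nearly optimal semicontinuity bounds. We avoid commutativity by cutting Frenkel's integral for the relative entropy [14, 15] into two convex pieces. The first is bounded, and the Alicki–Fannes–Winter argument applies to it with no constraint. The second has to be estimated only at the constrained state.

Frenkel's formula was introduced into continuity estimates by Berta, Lami and Tomamichel [16]. Recent results on the conditional entropy of a finite-dimensional system include the sharp trace-distance bound [17] and the fidelity bound of Tan and Tan [18]. We adapt the argument of [18] in Section 4.4.

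**Organization and results:**

- Section 2 fixes the notation and lists the known facts that we use.
- Section 3 states (i) a semicontinuity bound for the conditional mutual information (Theorem 1); (ii) the modulus of continuity of four capacities, up to universal factors (Theorem 2); (iii) the same for three entanglement measures, when at least four levels have energy at most $E$ (Theorem 3).
- Section 4 first proves a bound for alternating sums of mutual informations (Proposition 1), which yields the upper bounds in Theorems 1 and 2. It then proves a fidelity bound for the conditional entropy (Proposition 2), which yields the upper bound in Theorem 3. The lower bounds come from explicit examples.

## 2. Preliminaries

Hilbert spaces are separable and logarithms are natural. We write $S$ for both the von Neumann and the Shannon entropy, $h$ for the binary entropy, and
$$g(x)=(1+x)\,h\!\left(\tfrac{x}{1+x}\right).$$
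The function $g$ is increasing and concave.

Unless stated otherwise, the Hamiltonian has ground energy zero and satisfies the Gibbs hypothesis:
$$H=\sum_{k\ge0}h_k|k\rangle\langle k|,\qquad 0=h_0\le h_1\le\cdots,\qquad Z_\beta:=\operatorname{Tr}e^{-\beta H}<\infty\quad\text{for all }\beta>0. \tag{1}$$
The largest entropy at mean energy at most $E>0$ is
$$F(E)=\min_{\beta>0}\,(\beta E+\log Z_\beta). \tag{2}$$
Let $\beta(E)$ be the minimizer and put $a(E)=1-1/Z_{\beta(E)}$. Let $F^+\le F$ be the maximal entropy function of the spectrum $h_1,h_2,\dots$.

By [5, Theorem 1 and Section 4.2], the optimal continuity bound for the entropy at trace distance $\varepsilon$ is
$$\kappa_E(\varepsilon)=\max\Big\{S(w):\ \sum_kw_kh_k\le E,\ w_0\ge1-\varepsilon\Big\}=\begin{cases}\varepsilon F^+(E/\varepsilon)+h(\varepsilon),&\varepsilon\le a(E),\\ F(E),&\varepsilon\ge a(E),\end{cases} \tag{3}$$
where $w$ runs over probability distributions. This function is non-decreasing in $\varepsilon$. Mixing the ground state with a Gibbs state shows that
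$$\varepsilon F(E/\varepsilon)\le\kappa_E(\varepsilon). \tag{4}$$

**Entropic quantities.** The mutual information $I(X:Y)_\omega=D(\omega\|\omega_X\otimes\omega_Y)$ is lower semicontinuous, does not increase under local channels, and is at most $2S(\omega_X)$.

By *truncation* we mean the channels $\omega\mapsto P_n\omega P_n+\operatorname{Tr}[(1-P_n)\omega]\,|0\rangle\langle0|$, where $P_n$ projects onto the first $n$ vectors of a basis. On a system with a Hamiltonian we use its eigenbasis, so that the energy does not increase. The first two properties above imply that mutual informations converge to their original values when tensor factors are truncated and $n\to\infty$.

If $S(\omega_A)<\infty$, the conditional entropy is $S(A|Y)=S(A)-I(A:Y)$, and it obeys the usual chain rule [19]. For $I(A:B|C)$ we use Shirokov's extension to all states [20]. It is lower semicontinuous, does not increase under channels on $A$, and equals $I(A:BC)-I(A:C)$ when $S(\omega_A)<\infty$.

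In finite dimensions, let $\omega$ be a state and $b\ge0$ an operator whose support contains that of $\omega$. Frenkel's formula [14, 15] can be written as
$$D(\omega\|b):=\operatorname{Tr}\omega(\log\omega-\log b)=\int_0^\infty\big[\operatorname{Tr}(\omega-rb)_+-(1-r)_+\big]\frac{dr}r. \tag{5}$$
The case $\operatorname{Tr}b\neq1$ follows from the normalized case, because $\int_0^\infty[(1-\lambda r)_+-(1-r)_+]\,dr/r=-\log\lambda$.

**Capacities.** Let $H$ act on $A$. For channels $\Phi,\Psi:A\to B$, the energy-constrained diamond norm [7, 8] is
$$\|\Phi-\Psi\|_\diamond^E=\sup\big\{\|(\Phi-\Psi)\otimes\mathrm{id}_R(\omega)\|_1:\ \operatorname{Tr}H\omega_A\le E\big\}.$$
Let $I(\Phi,\rho)=I(B:R)$ be evaluated on the image of a purification of $\rho$, and let $I_c(\Phi,\rho)=I(\Phi,\rho)-S(\rho)$. We define
$$\begin{aligned}
C_{\rm ea}(\Phi,E)&=\sup I(\Phi,\rho),\\
C_{\rm cl}(\Phi,E)&=\lim_n\tfrac1n\sup I(B^n:U),\\
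C_{\rm q}(\Phi,E)&=\lim_n\tfrac1n\sup I_c(\Phi^{\otimes n},\rho),\\
C_{\rm p}(\Phi,E)&=\lim_n\tfrac1n\sup\Big[I_c(\Phi^{\otimes n},\rho)-\sum_up_uI_c(\Phi^{\otimes n},\rho_u)\Big].
\end{aligned}$$
The suprema run over inputs $\rho$ of total mean energy at most $nE$ (with $n=1$ for $C_{\rm ea}$) and over countable decompositions $\rho=\sum_up_u\rho_u$, whose label is $U$. The last bracket is the private information.

These are the usual formulas for the entanglement-assisted, classical, quantum and private capacities. For the coding theorems and their hypotheses, see [21, 22]. All four quantities lie in $[0,2F(E)]$.

**Entanglement measures.** Let $\rho$ be a state on $AB$ with $S(\rho_A)<\infty$.

- The entanglement of formation $E_F(\rho)$ is the infimum of the average marginal entropy over countable pure-state decompositions of $\rho$.
- The entanglement cost is $E_C(\rho)=\lim_nE_F(\rho^{\otimes n})/n$ [23].
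- The squashed entanglement is $E_{\rm sq}(\rho)=\frac12\inf I(A:B|C)$, taken over extensions of $\rho$.

In finite dimensions, $E_{\rm sq}\le E_C\le E_F$, and $E_{\rm sq}$ does not increase on average under local measurements [24].

## 3. Main results

We use a form of the energy constraint that is preserved by local channels.

**Definition 1.** A state $\rho_{XY}$ is *$E$-generated* if it can be obtained by local channels from a vector $\sum_k\sqrt{p_k}\,|k\rangle|k\rangle$, where $p$ is a probability distribution with $\sum_kp_kh_k\le E$.

Every state $\omega_{AY}$ with $\operatorname{Tr}H\omega_A\le E$ is $E$-generated. Indeed, one can take for $p$ the spectrum of $\omega_A$ in non-increasing order, since $\sum_kp_kh_k\le\operatorname{Tr}H\omega_A$. The image of $\omega_{AY}$ under any channel on $A$ is then $E$-generated as well. Every $E$-generated state has $I(X:Y)\le2F(E)$.

**Theorem 1 (Semicontinuity of the conditional mutual information).** *Let $H$ satisfy (1), and let $E>0$ and $\varepsilon\in(0,1]$.*

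*(A) Let $\rho_{ABC}$ be $E$-generated across the cut $A:BC$, as is the case if $\operatorname{Tr}H\rho_A\le E$. Then every state $\sigma$ with $\frac12\|\rho-\sigma\|_1\le\varepsilon$ satisfies*
$$I(A:B|C)_\rho-I(A:B|C)_\sigma\le2\varepsilon F(E/\varepsilon)+2g(\varepsilon)+\varepsilon. \tag{6}$$
*The value $I(A:B|C)_\sigma=+\infty$ is allowed.*

*(B) There are such states, with $\operatorname{Tr}H\rho_A=E$ and $\operatorname{Tr}H\sigma_A=0$, for which the left side of (6) is at least $2\varepsilon F(E/\varepsilon)$.*

**Remark 1.** For commuting $\rho$ and $\sigma$ with $\operatorname{Tr}H\rho_A\le E$, the bound (6) without its last term follows from [11, Theorem 2]. Dropping commutativity therefore costs at most $\varepsilon$.

For $*\in\{\mathrm{cl},\mathrm{ea},\mathrm q,\mathrm p\}$, define the modulus of continuity
$$\Delta_*(\varepsilon)=\sup\big\{|C_*(\Phi,E)-C_*(\Psi,E)|:\ \tfrac12\|\Phi-\Psi\|^E_\diamond\le\varepsilon\big\}.$$
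The supremum is over all output systems $B$ and all channels $\Phi,\Psi:A\to B$.

**Theorem 2 (Modulus of continuity of capacities).** *Let $H$ satisfy (1), and let $E>0$ and $\varepsilon\in(0,1]$.*

*(A) With $m=2$ for $*\in\{\mathrm{cl},\mathrm{ea},\mathrm q\}$ and $m=4$ for $*=\mathrm p$,*
$$\Delta_*(\varepsilon)\le2\varepsilon F(E/\varepsilon)+m\,g(\varepsilon)+\varepsilon. \tag{7}$$

*(B) For all four capacities,*
$$\tfrac1{26}\,\kappa_E(\varepsilon)\le\Delta_*(\varepsilon)\le12\,\kappa_E(\varepsilon). \tag{8}$$

*(C) If $\varepsilon\le\frac12$ and $*\in\{\mathrm{ea},\mathrm q,\mathrm p\}$, then $\Delta_*(\varepsilon)\ge2\varepsilon F(E)$.*

**Remark 2.** The Gibbs hypothesis is equivalent to $F(x)=o(x)$ as $x\to\infty$ (see [5, Section 2]). By (7), it therefore suffices for uniform continuity of the four capacities on the set of all channels.

It cannot be dropped. If $H$ has discrete spectrum and $h_0=0$ but violates the hypothesis, concavity gives $F(x)\ge cx$ for some $c>0$. For each $\varepsilon\le\frac12$, some finitely supported $w$ then satisfies the constraints in (3) and has $S(w)\ge cE/2$. The first pair of channels in Section 4.3 turns this $w$ into a channel within $\varepsilon$ of a constant channel, with $C_{\rm cl}\ge\frac13(cE/2-h(\varepsilon))$.

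For an entanglement measure $\mathsf E$, put
$$\Delta_{\mathsf E}(\varepsilon)=\sup\big\{|\mathsf E(\rho)-\mathsf E(\sigma)|:\ \operatorname{Tr}H\rho_A\le E,\ \operatorname{Tr}H\sigma_A\le E,\ \tfrac12\|\rho-\sigma\|_1\le\varepsilon\big\},$$
where $\rho,\sigma$ are states on $AB$ and $B$ is arbitrary. Also let
$$\hat\kappa_E(\varepsilon)=\max_{\varepsilon\le t\le1}\sqrt{\varepsilon/t}\;\kappa_E(t).$$

**Theorem 3 (Modulus of continuity of entanglement measures).** *Let $H$ satisfy (1), let $E>0$ satisfy $E\ge h_3$, and let $\varepsilon\in(0,1]$. For each $\mathsf E\in\{E_F,E_C,E_{\rm sq}\}$,*
$$\tfrac1{40}\,\hat\kappa_E(\varepsilon)\le\Delta_{\mathsf E}(\varepsilon)\le28\,\hat\kappa_E(\varepsilon). \tag{9}$$

The numerical constants in (8) and (9) have not been optimized.

**Example 1.** For an oscillator with $\ell$ modes, $F'(x)=\beta(x)\le\ell/x$. Hence $F(E/\varepsilon)\le F(E)+\ell\log(1/\varepsilon)$. Parts (A) and (C) of Theorem 2 give
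$$\lim_{E\to\infty}\frac{\Delta_*(\varepsilon)}{F(E)}=2\varepsilon\qquad\text{for }\varepsilon\le\tfrac12,\quad *\in\{\mathrm{ea},\mathrm q,\mathrm p\}.$$
So the leading factor 2 in (7) cannot be lowered for these three capacities. We do not know whether it can be lowered for $C_{\rm cl}$.

**Example 2.** Fix $H$ and $E$ as in Theorem 3, and let $\varepsilon\to0$. By (3) and (4), the exact orders are as follows, where $0<\alpha<1$.

| Growth of $F(x)$ | Entropy and capacities | $E_F$, $E_C$, $E_{\rm sq}$ | Earlier bound for $E_F$ [11] |
|---|---|---|---|
| $\log x$ | $\varepsilon\log(1/\varepsilon)$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon\log(1/\varepsilon)$ |
| $x^\alpha$, $\alpha<\frac12$ | $\varepsilon^{1-\alpha}$ | $\sqrt\varepsilon$ | $\varepsilon^{(1-\alpha)/2}$ |
| $x^\alpha$, $\alpha\ge\frac12$ | $\varepsilon^{1-\alpha}$ | $\varepsilon^{1-\alpha}$ | $\varepsilon^{(1-\alpha)/2}$ |

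A free relativistic Bose field in a $D$-dimensional box has $\alpha=D/(D+1)\ge\frac12$. For such systems the three entanglement measures are, up to constants, as continuous as the entropy.

## 4. Auxiliary results and proofs of the theorems

### 4.1. Preliminary results: alternating sums of mutual informations

Let $Y$ consist of finitely many tensor factors, and let $Y\supseteq Y_1\supseteq\dots\supseteq Y_m$ be subsystems. Assume that $m$ is even; $Y_m$ may be trivial. For a state $\omega_{XY}$ put
$$J(\omega)=\sum_{j=1}^m(-1)^{j-1}I(X:Y_j)_\omega .$$

**Lemma 1.** *Let $X$ and $Y$ be finite-dimensional, let $\nu$ be a state on $X$, and let $M\ge1$. If $\frac12\|\rho-\sigma\|_1\le\varepsilon$, then*
$$J(\rho)-J(\sigma)\le\varepsilon(1+\log M)+m\,g(\varepsilon)+\int_M^\infty\operatorname{Tr}(\rho-r\,\nu\otimes\rho_Y)_+\frac{dr}r. \tag{10}$$

*Proof.* The right side increases with $\varepsilon$, so we may assume that the distance equals $\varepsilon>0$. We may also assume $\nu>0$. Otherwise, replace $\nu$ by $(1-s)\nu+s\,1_X/\dim X$ and $M$ by $M/(1-s)$. This does not increase the integral, and we then let $s\to0$.

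Define
$$e_j(r,\omega)=\operatorname{Tr}(\omega_{XY_j}-r\,\nu\otimes\omega_{Y_j})_+-(1-r)_+ .$$
The functional $\operatorname{Tr}(\cdot)_+$ is convex and does not increase under channels. Hence $e_j$ is convex in $\omega$, and
$$\min\{r,1\}\ge e_1\ge e_2\ge\dots\ge e_m\ge0. \tag{11}$$

Put
$$L_j(\omega)=\int_0^Me_j(r,\omega)\frac{dr}r,\qquad T_j(\omega)=\int_M^\infty e_j(r,\omega)\frac{dr}r .$$
By (5),
$$L_j(\omega)+T_j(\omega)=I(X:Y_j)_\omega+D(\omega_X\|\nu)=-S(X|Y_j)_\omega-\operatorname{Tr}\omega_X\log\nu. \tag{12}$$
Let $L=\sum_j(-1)^{j-1}L_j$ and $T=\sum_j(-1)^{j-1}T_j$. Since $m$ is even, the terms $D(\omega_X\|\nu)$ cancel and $J=L+T$. By (11),
$$0\le L\le1+\log M,\qquad0\le T\le T_1.$$
In particular, $T(\rho)-T(\sigma)\le T_1(\rho)$, which is at most the integral in (10).

It remains to treat $L$. The *convexity gap* of a function $f$ is
$$pf(\omega)+(1-p)f(\omega')-f(p\omega+(1-p)\omega').$$
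The gap of the right side of (12) is at most $h(p)$. Both $L_j$ and $T_j$ are convex, so the gap of $L_j$ lies in $[0,h(p)]$.

Write $\rho-\sigma=\varepsilon(\delta_+-\delta_-)$ with states $\delta_\pm$, and set
$$\tau=\frac{\rho+\varepsilon\delta_-}{1+\varepsilon}=\frac{\sigma+\varepsilon\delta_+}{1+\varepsilon}.$$
Then both numbers
$$L_j(\rho)+\varepsilon L_j(\delta_-)-(1+\varepsilon)L_j(\tau),\qquad L_j(\sigma)+\varepsilon L_j(\delta_+)-(1+\varepsilon)L_j(\tau)$$
lie in $[0,g(\varepsilon)]$. Subtracting them and taking the alternating sum over $j$ gives
$$L(\rho)-L(\sigma)\le\varepsilon\,[L(\delta_+)-L(\delta_-)]+m\,g(\varepsilon)\le\varepsilon(1+\log M)+m\,g(\varepsilon).\qquad\square$$

**Lemma 2.** *If $\rho_{XY}$ is $E$-generated and $\beta>0$, there is a state $\nu$ on $X$ such that*
$$\int_{Z_\beta^2}^\infty\operatorname{Tr}(\rho-r\,\nu\otimes\rho_Y)_+\frac{dr}r\le2\beta E .$$

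*Proof.* By monotonicity under local channels, it suffices to treat $\rho=|\psi\rangle\langle\psi|$ with $\psi=\sum_k\sqrt{p_k}|kk\rangle$. Take $\nu=\sum_kq_k|k\rangle\langle k|$, where $q_k=e^{-\beta h_k}/Z_\beta$. Moving the tail of $p$ to $k=0$ and using Fatou's lemma, we may assume that $p$ has finite support.

The span of the vectors $|kk\rangle$ with $p_k>0$ reduces the operator $\rho-r\nu\otimes\rho_Y$, which is non-positive on the orthogonal complement. On this span define
$$b=\operatorname{diag}(Z_\beta^2\,q_kp_k),\qquad b'=\operatorname{diag}(p_k/q_k)=b\cdot\operatorname{diag}(e^{2\beta h_k}).$$
Clearly $b\le b'$. Also $\rho\le b'$, because $\langle\psi|b'^{-1}|\psi\rangle\le\sum_kq_k=1$. By (5),
$$2\beta E\ge D(\rho\|b)-D(\rho\|b')=\int_0^\infty\big[\operatorname{Tr}(\rho-rb)_+-\operatorname{Tr}(\rho-rb')_+\big]\frac{dr}r .$$
The integrand is non-negative, and its second term vanishes for $r\ge1$. Hence $\int_1^\infty\operatorname{Tr}(\rho-rb)_+\,dr/r\le2\beta E$. Rescaling $r$ by $Z_\beta^2$ completes the proof. $\square$

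**Proposition 1.** *In any dimension, let $\rho_{XY}$ be $E$-generated, where $E\ge0$. Let $\sigma$ satisfy $I(X:Y)_\sigma<\infty$ and $\frac12\|\rho-\sigma\|_1\le\varepsilon$. Then, for every $\beta>0$,*
$$J(\rho)-J(\sigma)\le2\varepsilon\log Z_\beta+2\beta E+m\,g(\varepsilon)+\varepsilon. \tag{13}$$

*Proof.* In finite dimensions, combine Lemmas 1 and 2 with $M=Z_\beta^2\ge1$. In general, truncate $X$ and each factor of $Y$. This keeps $\rho$ $E$-generated and does not increase the distance. All mutual informations in $J(\rho)$ and $J(\sigma)$ converge to their finite original values. $\square$

By (2), for $E,\varepsilon>0$ the minimum of $2\varepsilon\log Z_\beta+2\beta E$ over $\beta$ is $2\varepsilon F(E/\varepsilon)$.

### 4.2. Proof of Theorem 1

A) Let $\rho_n$ and $\sigma_n$ be obtained by truncating $A$. Proposition 1, with $X=A$, $Y_1=BC$ and $Y_2=C$, gives (6) for these states. The claim follows because
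$$I(A:B|C)_{\sigma_n}\le I(A:B|C)_\sigma,\qquad I(A:B|C)_\rho\le\liminf_nI(A:B|C)_{\rho_n}\le 2F(E).$$

B) Take $C$ trivial. Let $\Gamma_{AB}$ be a purification of the Gibbs state of energy $E/\varepsilon$, and let $|\star\rangle$ be orthogonal to the support of $\Gamma_B$. Put
$$\sigma=|0\rangle\langle0|\otimes|\star\rangle\langle\star|,\qquad\rho=(1-\varepsilon)\sigma+\varepsilon\Gamma .$$
Then $I(A:B)_\sigma=0$. The two summands of $\rho$ have orthogonal supports on $B$, so $I(A:B)_\rho\ge\varepsilon I(A:B)_\Gamma=2\varepsilon F(E/\varepsilon)$. $\square$

### 4.3. Proof of Theorem 2

A) Fix $n$ and an admissible input state or ensemble. Up to a term independent of the channel, the quantity being maximized has the form
$$G=\sum_{j=1}^{m-1}(-1)^{j-1}I(B^n:W_j),$$
evaluated on the image of a fixed extension $\xi_{A^nW_1}$ of the input, with $W_1\supseteq\dots\supseteq W_{m-1}$. The choices are:

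- for $C_{\rm cl}$, $W_1=U$;
- for $C_{\rm ea}$ and $C_{\rm q}$, $W_1$ is a purifying system;
- for $C_{\rm p}$, $\xi$ is given by the vector $\sum_u\sqrt{p_u}\,|\psi_u\rangle_{A^nR}|u\rangle_U|u\rangle_{U'}$, where $\psi_u$ purifies $\rho_u$, and $(W_1,W_2,W_3)=(URU',UR,U)$.

In the last case we used $\sum_up_uI(\Phi^{\otimes n},\rho_u)=I(B^n:UR)-I(B^n:U)$.

Following [6], we exchange the channels one at a time. Let
$$\omega^i=(\Phi^{\otimes i}\otimes\Psi^{\otimes(n-i)}\otimes\mathrm{id})(\xi),\qquad\varepsilon_i=\tfrac12\|\omega^i-\omega^{i-1}\|_1,\qquad E_i=\operatorname{Tr}H\xi_{A_i}.$$
Fix $i$, and let $B'$ denote all outputs except $B_i$. The chain rule gives
$$I(B^n:W_j)=I(B':W_j)+I(B_i:B'W_j)-I(B_i:B'),$$
and every term is finite. Hence
$$G=J+\sum_{j<m}(-1)^{j-1}I(B':W_j),$$
where $J$ is formed with $X=B_i$, $Y_j=B'W_j$ for $j<m$, and $Y_m=B'$.

The states $\omega^i$ and $\omega^{i-1}$ agree on $B'W_1$, and both are $E_i$-generated across $B_i:B'W_1$. Proposition 1 yields
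$$|G(\omega^i)-G(\omega^{i-1})|\le2\varepsilon_i\log Z_\beta+2\beta E_i+m\,g(\varepsilon_i)+\varepsilon_i. \tag{14}$$

We have $\sum_iE_i\le nE$. We also have $\sum_i\varepsilon_i\le n\varepsilon$. To see this, let $\xi^i$ be the state on $A_iB'W_1$ to which all channels except the $i$-th have been applied. The state $\frac1n\sum_i\xi^i\otimes|i\rangle\langle i|$ has input energy at most $E$, and its images under $\Phi$ and $\Psi$ are at trace distance $\frac1n\sum_i\varepsilon_i$.

Sum (14) over $i$, use the concavity of $g$, and minimize over $\beta$. This bounds $\frac1n|G(\omega^n)-G(\omega^0)|$ by the right side of (7), uniformly in $n$ and in the input.

B) *Upper bound.* If $\varepsilon\ge a(E)$, then $\Delta_*(\varepsilon)\le2F(E)=2\kappa_E(\varepsilon)$. Otherwise, put $\varepsilon'=\min\{\varepsilon,\frac12\}$. By (3), $\kappa_E(\varepsilon)\ge h(\varepsilon')$. Both $g(\varepsilon)$ and $\varepsilon$ are at most $2h(\varepsilon')$. Thus (4) and (7) give $\Delta_*(\varepsilon)\le(2+8+2)\kappa_E(\varepsilon)$.

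*Lower bound for $C_{\rm cl}$ and $C_{\rm ea}$.* We use channels that measure the input in the basis $\{|k\rangle\}$ and then apply a classical channel. For these, both capacities equal the Shannon capacity with cost $h_k$, because the output is independent of any reference system given the measurement result. Half the energy-constrained diamond norm of the difference of two such channels is at most the largest average total variation distance between their transition probabilities, over inputs of mean cost at most $E$.

Let $w$ attain the maximum in (3), and put $t=1-w_0\le\varepsilon$. Then
$$\kappa_E(\varepsilon)=h(t)+\Sigma,\qquad\Sigma=\sum_{k\ge1}w_k\log(t/w_k).$$

*First pair of channels.* Let $s_k=\min\{1,\frac\varepsilon2(1+h_k/E)\}$. The channel $\Phi$ transmits $k$ with probability $s_k$ and otherwise outputs an erasure symbol. The channel $\Psi$ always erases. Their distance is at most $\varepsilon$, and $\Psi$ has capacity zero.

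Use the input distribution $p_k=w_k/(3s_k)$ for $k\ge1$, with the remaining weight at $0$. Since $s_k\ge t/2$, we have $p_k\le w_k/t$, so this is a valid distribution. Since $h_k/s_k\le h_k+2E/\varepsilon$, its energy is at most $\frac13(E+2Et/\varepsilon)\le E$.

Mutual information is the average relative entropy between the posterior and the prior. An unerased output determines the input. Therefore the capacity of $\Phi$ is at least
$$\sum_{k\ge1}p_ks_k\log(1/p_k)\ge\Sigma/3 .$$

*Second pair of channels.* Let $s=\min\{\frac12,E/h_1\}$, with $E/0=\infty$, and let $t'=\min\{t,\frac12\}$. Then $t'\le s$, because $th_1\le E$. The channel $\Phi$ outputs the bit $X=\min\{k,1\}$ and has capacity $h(s)$. The channel $\Psi$ also changes $1$ into $0$ with probability $q=t'/(2s)\le\frac12$; call its output $Y$. The distance between the channels is at most $q\min\{1,E/h_1\}\le t'\le\varepsilon$.

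With $p=\Pr(X=1)$, the mutual information of $\Psi$ is the concave function $f(p)=h(p(1-q))-p\,h(q)$. It satisfies
$$f'(\tfrac15)\ge(1-q)\log4-h(q)\ge0,\qquad f'(\tfrac12)=(1-q)\log(1+q)+q\log q\le0 .$$
So the constrained maximum is attained at some $p\in[2s/5,s]$. For this $p$ we have $t'/5\le pq\le t'/2$ and $\Pr(Y=0)\ge\frac12$. The capacities therefore differ by
$$h(s)-h(p)+S(X|Y)\ge pq\log\frac1{2pq}\ge\frac{t'}5\log\frac1{t'}\ge\frac{h(t')}{10}\ge\frac{h(t)}{10}.$$

Together, the two pairs show that $\Delta_{\rm cl}(\varepsilon)$ and $\Delta_{\rm ea}(\varepsilon)$ are at least
$$\max\{\Sigma/3,\ h(t)/10\}\ge\kappa_E(\varepsilon)/13 .$$

*Lower bound for $C_{\rm q}$ and $C_{\rm p}$.* We use a standard flagged construction. For a channel $\Phi$, let $\hat\Phi=\frac12\mathrm{id}\oplus\frac12\Phi$. Its complementary channel is $\frac12\operatorname{Tr}\oplus\frac12\Phi^c$. The receiver can simulate it by applying $\Phi^c$ to the first block and the trace to the second. Thus $\hat\Phi$ is degradable.

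For a degradable channel whose output entropy is bounded on inputs of energy at most $E$, both $C_{\rm q}$ and $C_{\rm p}$ equal the supremum of $I_c$ over those inputs [22]. This boundedness holds in all our examples. Since $I_c(\hat\Phi,\rho)=\frac12I(\Phi,\rho)$, we obtain
$$C_{\rm q}(\hat\Phi,E)=C_{\rm p}(\hat\Phi,E)=\tfrac12C_{\rm ea}(\Phi,E),\qquad\|\hat\Phi-\hat\Psi\|^E_\diamond=\tfrac12\|\Phi-\Psi\|^E_\diamond. \tag{15}$$
Applying (15) to the two pairs above gives the lower bound $\kappa_E(\varepsilon)/26$.

C) The erasure channel $\Phi_s=s\,\mathrm{id}\oplus(1-s)\operatorname{Tr}$ has $C_{\rm ea}(\Phi_s,E)=2sF(E)$ and is at distance $s$ from $\Phi_0$. For $C_{\rm ea}$, take $s=\varepsilon$. For $C_{\rm q}$ and $C_{\rm p}$, take $s=2\varepsilon$ and use (15). $\square$

### 4.4. A fidelity bound for the conditional entropy

From now on $E\ge h_3$. Put
$$y_k=\max\{1,h_k/E\},\qquad K=\sup_{k\ge0}\frac{\log(k+1)}{\max\{\sqrt{y_k},\ \sqrt\varepsilon\,y_k\}}. \tag{16}$$
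Since $y_0=\dots=y_3=1$, we have $K\ge\log4$, and the supremum may be restricted to $k\ge3$. Every distribution $w$ of energy at most $E$ satisfies $\sum_kw_ky_k\le2$. We will also use the elementary inequality
$$\sqrt x\,\log(c/x)\le2\sqrt c/e\qquad(x,c>0). \tag{17}$$

**Lemma 3.** $\ \sqrt\varepsilon\,K\le\hat\kappa_E(\varepsilon)\le8\sqrt\varepsilon\,K$.

*Proof.* Fix $k$ and let $t=1/y_k$. Then $E/t\ge h_k$, so (4) gives $t\log(k+1)\le tF(E/t)\le\kappa_E(t)$. Hence $\sqrt\varepsilon$ times the $k$-th ratio in (16) is at most
$$\min\{1,\sqrt{\varepsilon/t}\}\,\kappa_E(t)\le\hat\kappa_E(\varepsilon).$$

Conversely, let $t\in[\varepsilon,1]$, let $w$ attain $\kappa_E(t)$ in (3), and put $t'=1-w_0\le t$. By (17), $h(t')\le t'\log(e/t')\le K\sqrt t$. Since $\sum_{k\ge1}(k+1)^{-2}<1$, Gibbs' inequality and the Cauchy–Schwarz inequality give
$$\begin{aligned}
S(w)&\le h(t')+2\sum_{k\ge1}w_k\log(k+1)\\
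&\le K\sqrt t+2K\sum_{k\ge1}w_k\big(\sqrt{y_k}+\sqrt\varepsilon\,y_k\big)\le(1+2\sqrt2+4)K\sqrt t\le8K\sqrt t .\qquad\square
\end{aligned}$$

The next proof uses the path and variance argument of [18], applied to each energy level separately.

**Proposition 2.** *Let $E\ge h_3$, $E>0$. Let $\rho_{AY}$ and $\sigma_{AY}$ satisfy $\operatorname{Tr}H\rho_A\le E$, $\operatorname{Tr}H\sigma_A\le E$ and $\|\sqrt\rho\sqrt\sigma\|_1\ge1-\varepsilon$. Then*
$$|S(A|Y)_\rho-S(A|Y)_\sigma|\le28\,\hat\kappa_E(\varepsilon).$$

*Proof.* Truncation preserves the hypotheses, and both $S(A)$ and $I(A:Y)$ converge under it. So we may assume finite dimensions. By Uhlmann's theorem there are purifications $\phi$ of $\rho$ and $\psi$ of $\sigma$ on $AYY'$ such that $\chi=\phi-\psi$ satisfies $\|\chi\|^2\le2\varepsilon$.

For $s\in[0,1]$ let $v=\psi+s\chi$, and let $v_Y$ and $v_{Y'}$ be the marginals of $|v\rangle\langle v|$. The continuous function
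$$u(s)=\operatorname{Tr}v_Y\log v_Y-\operatorname{Tr}v_{Y'}\log v_{Y'}$$
has $u(0)=S(A|Y)_\sigma$ and $u(1)=S(A|Y)_\rho$. Outside a finite set of $s$, the ranks of both marginals are constant, and
$$u'(s)=2\operatorname{Re}\langle\chi|\Lambda|v\rangle,\qquad\Lambda=\log v_Y\otimes1-1\otimes\log v_{Y'}.$$
Here logarithms and inverses are taken on supports.

Expand $v=\sum_k|k\rangle\otimes v_k$ and $\chi=\sum_k|k\rangle\otimes\chi_k$, and put $p_k=\|v_k\|^2$ and $c_k=\|\chi_k\|$. Regard $v_k$ as a matrix $V$ from $Y'$ to $Y$. Then $V^*V\le v_{Y'}^T$, so $V(v_{Y'}^T)^{-1}V^*\le1$. It follows that
$$\langle v_k|e^{\Lambda}|v_k\rangle=\operatorname{Tr}\big[v_YV(v_{Y'}^T)^{-1}V^*\big]\le\operatorname{Tr}v_Y\le1 .$$
Exchanging $Y$ and $Y'$ gives the same bound for $e^{-\Lambda}$. The function $x\mapsto\cosh\sqrt x$ is convex, so Jensen's inequality gives $\cosh(\|\Lambda v_k\|/\sqrt{p_k})\le1/p_k$. Hence $\|\Lambda v_k\|\le\sqrt{p_k}\log(2/p_k)$. Using (17) with $c=2/(k+1)^2$, we get
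$$|u'(s)|\le2\sum_kc_k\sqrt{p_k}\log\frac2{p_k}\le4\sum_kc_k\sqrt{p_k}\log(k+1)+\frac{4\sqrt2}e\sum_k\frac{c_k}{k+1}. \tag{18}$$

By convexity of the squared norm and the energy constraints,
$$\sum_kc_k^2\le2\varepsilon,\qquad\sum_kp_ky_k\le2,\qquad\sum_kc_k^2y_k\le8 .$$
The Cauchy–Schwarz inequality bounds the last term of (18) by $4\sqrt\varepsilon$. Together with (16), it also gives
$$\sum_kc_k\sqrt{p_k}\log(k+1)\le K\sum_kc_k\sqrt{p_ky_k}+K\sqrt\varepsilon\sum_kc_k\sqrt{p_k}\,y_k\le6K\sqrt\varepsilon .$$
Thus $|u'(s)|\le28K\sqrt\varepsilon$. Integrating over $s$ and applying Lemma 3 completes the proof. $\square$

### 4.5. Proof of Theorem 3

*Upper bound.* We follow Winter's reduction to the conditional entropy. Suppose $\frac12\|\rho-\sigma\|_1\le\varepsilon$. By [3, Proposition 5 and Remark 6], there are a purification $\psi_{ABR}$ of $\sigma$ and a state $\Theta_{ABR}$ such that
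$$\Theta_{AB}=\rho,\qquad\Theta_R=\psi_R,\qquad\|\sqrt\Theta\sqrt\psi\|_1\ge1-\varepsilon .$$

Every extension of $\sigma$ arises from $\psi$ by a channel $R\to C$. The same channel turns $\Theta$ into an extension of $\rho$, and it does not decrease the fidelity. Applying Proposition 2 to both terms of $I(A:B|C)=S(A|C)-S(A|BC)$ gives $E_{\rm sq}(\rho)-E_{\rm sq}(\sigma)\le28\hat\kappa_E(\varepsilon)$.

Next, let $\Omega_{A'B'}$ be a state with $S(\Omega_{A'})<\infty$ and purification $\upsilon_{A'B'R'}$. Any countable pure-state decomposition of $\sigma\otimes\Omega$ arises from $\psi\otimes\upsilon$ by a measurement $RR'\to U$. Call the resulting state $\tilde\sigma$. The average entanglement of the decomposition is $S(AA'|U)_{\tilde\sigma}$.

The same measurement on $\Theta\otimes\upsilon$ gives a state $\tilde\rho$ that decomposes $\rho\otimes\Omega$. By concavity of the entropy, $E_F(\rho\otimes\Omega)\le S(AA'|U)_{\tilde\rho}$. Since $\Theta_R=\psi_R$, the states $\tilde\rho$ and $\tilde\sigma$ agree on $A'U$. Hence
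$$S(AA'|U)_{\tilde\rho}-S(AA'|U)_{\tilde\sigma}=S(A|A'U)_{\tilde\rho}-S(A|A'U)_{\tilde\sigma}\le28\hat\kappa_E(\varepsilon).$$
Taking the infimum over decompositions yields
$$E_F(\rho\otimes\Omega)-E_F(\sigma\otimes\Omega)\le28\hat\kappa_E(\varepsilon).$$

A trivial $\Omega$ gives the bound for $E_F$. Taking $\Omega=\rho^{\otimes(i-1)}\otimes\sigma^{\otimes(n-i)}$, summing over $i$ and dividing by $n$ gives it for $E_C$. The roles of $\rho$ and $\sigma$ can be exchanged throughout.

*Lower bound.* Fix $k\ge3$ and let $d=\lfloor(k+1)/2\rfloor\ge2$. Since $k+1\le2d+1\le d^{5/2}$, we have $\log d\ge\frac25\log(k+1)$.

Identify the lowest $2d$ levels of $H$ with a basis $|j,x\rangle$ of $\mathbb C^2\otimes\mathbb C^d$. Let $V|j,x\rangle=|j,x\rangle_A|j,x\rangle_B$, and let $\mathcal F$ be the Fourier matrix on $\mathbb C^d$. For $0\le\delta\le\frac12$ put
$$\varrho_\delta=\frac1{2d}\,V\begin{pmatrix}1&(1-2\delta)\mathcal F^*\\(1-2\delta)\mathcal F&1\end{pmatrix}V^* .$$
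Then $\frac12\|\varrho_0-\varrho_\delta\|_1=\delta$. The state $\varrho_0$ is the flower state [25, 26], for which Christandl and Winter [26] proved
$$E_{\rm sq}(\varrho_0)=\log2+\tfrac12\log d .$$

Let $p=\frac12+\sqrt{\delta(1-\delta)}$, so that $2\sqrt{p(1-p)}=1-2\delta$. Then $\varrho_\delta$ is the uniform mixture of the images under $V$ of the $2d$ vectors
$$\sqrt p\,|0\rangle|x\rangle+\sqrt{1-p}\,|1\rangle\mathcal F|x\rangle,\qquad\sqrt{1-p}\,|0\rangle\mathcal F^*|x\rangle+\sqrt p\,|1\rangle|x\rangle .$$
Each image has marginal entropy $h(p)+(1-p)\log d$. Therefore
$$E_{\rm sq}(\varrho_0)-E_F(\varrho_\delta)\ge\sqrt{\delta(1-\delta)}\,\log d\ge\sqrt{\delta/2}\,\log d .$$

Now take $t=1/y_k$ and $\delta=\min\{\frac12,\varepsilon/t\}$. Add a new basis vector $|\star\rangle$ to $B$, and let $\pi$ be the product of the ground state of $H$ with $|\star\rangle\langle\star|$. Put
$$\rho=t\varrho_0+(1-t)\pi,\qquad\sigma=t\varrho_\delta+(1-t)\pi .$$
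Both states have energy at most $th_k\le E$, and their trace distance is $t\delta\le\varepsilon$.

Testing for $|\star\rangle$ on $B$ shows that $E_{\rm sq}(\rho)\ge tE_{\rm sq}(\varrho_0)$. Convexity gives $E_F(\sigma)\le tE_F(\varrho_\delta)$. Since $E_{\rm sq}\le\mathsf E\le E_F$,
$$\mathsf E(\rho)-\mathsf E(\sigma)\ge t\sqrt{\delta/2}\,\log d\ge\tfrac15\min\{t,\sqrt{\varepsilon t}\}\log(k+1)=\frac{\sqrt\varepsilon}5\cdot\frac{\log(k+1)}{\max\{\sqrt{y_k},\sqrt\varepsilon\,y_k\}}.$$
Taking the supremum over $k\ge3$ and using Lemma 3, we conclude that $\Delta_{\mathsf E}(\varepsilon)\ge\sqrt\varepsilon K/5\ge\hat\kappa_E(\varepsilon)/40$. $\square$
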